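# A short proof of the sharp bounds in the distribution-free newsboy problem with non-skewed demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kamburowski's theorem on the sharp lower and upper bounds for the expected met demand, when demand lies in $[\mu-d,\mu+d]$ and has mean $\mu$, variance $\sigma^2<d^2$ and zero third central moment. Jensen's inequality reduces the worst case to maximizing one rational function on an interval. The best case follows from one inequality that holds by inspection. No duality theorem is used.

*Keywords:* Inventory; Newsboy problem; Moment bounds; Jensen's inequality

## 1. Introduction

In the newsboy problem [1], a seller buys $q$ items at unit cost $c$ before a random demand $X$ is revealed. Items sell at price $p$ and leftovers are salvaged at $s$, where $p>c>s$. The expected profit depends on the demand distribution only through $E[\min(X,q)]$. When this distribution is only partly known, one therefore seeks sharp bounds on that expectation.

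Scarf [12] solved the worst-case problem for a given mean and variance. Kamburowski treated the worst and best cases when the support is also given [8], and then added the condition of zero skewness [9, Theorem 1]. The latter theorem is approached there through a duality result of Karlin and Studden [10], which leads to optimization over all cubics lying below or above $\min(x,q)$. Polynomial bounds and duality also underlie the closely related work of Jansen, Haezendonck and Goovaerts [7] and Hürlimann [6] on stop-loss premiums, that of Zuluaga, Peña and Du [13] on options, and the general framework of Guo et al. [4]. In this method, each range of $q$ calls for a pattern of contact points, a polynomial fitted to them, and a check that both the polynomial and the matching distribution are feasible.

Our purpose is to prove Theorem 1 of [9] without that procedure. We apply Jensen's inequality at the conditional mean of the tail beyond $q$, and obtain one formula for the lower bound, valid for all $q$ in the support. The three ranges in the theorem then correspond to a maximum at the left end, in the interior, or at the right end of an interval.

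The ingredients have precedents. The three-point distributions of Lemma 1 are canonical representations in the sense of [10], and the cubic in Lemma 2 is the one behind the Chebyshev–Markov tail bound. Averaging over a tail is a familiar device in bounding value-at-risk [2]; see also [5] for moment bounds on tail means. For two moments, de la Peña, Ibragimov and Jordan [3] bounded the expected excess in terms of the tail probability, and Marinelli [11] deduced Scarf's theorem from their bound by a one-variable optimization. That proof is the closest in spirit to ours.

Section 2 fixes the notation, and Section 3 contains the theorem and its proof. Section 4 deduces the order quantities, and Section 5 concludes.

## 2. Problem formulation

Let $\mathcal F$ be the family of distributions on $[\mu-d,\mu+d]$ with mean $\mu$, variance $\sigma^2<d^2$ and $E[(X-\mu)^3]=0$. For $q\in[\mu-d,\mu+d]$, let $L(q)$ and $U(q)$ be the minimum and maximum of $E[\min(X,q)]$ over $\mathcal F$. The proof will show that both are attained. If $\sigma=0$, both equal $\min(\mu,q)$, so we assume $\sigma>0$.

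Let $\mathcal Y$ be the class of random variables $Y$ with
$$|Y|\le d,\qquad E(Y)=E(Y^3)=0,\qquad E(Y^2)=\sigma^2 .$$
It is closed under a change of sign and contains the variable equal to $\pm\sigma$ with equal probabilities. A polynomial of degree at most three has the same expectation for all members of $\mathcal Y$.

Put $t=|\mu-q|\in[0,d]$. Let $Y=X-\mu$ if $q\ge\mu$, and $Y=\mu-X$ otherwise. Since $\min(X,q)=X-(X-q)_+=q-(q-X)_+$, where $x_+=\max(x,0)$, we have
$$E[\min(X,q)]=\min(\mu,q)-E(Y-t)_+ .\tag{1}$$
Thus we need the extreme values of $E(Y-t)_+$ over $\mathcal Y$.

## 3. Theoretical background

Define
$$D(z)=(z+d)(dz^2-2\sigma^2z+d\sigma^2),\qquad m(z)=\frac{\sigma^2(d^2-\sigma^2)}{D(z)},$$
so that $m(\sigma)=1/2$ and $m(d)=\sigma^2/(2d^2)$. With each $z\in[\sigma,d]$ we associate
$$u=\frac{\sigma^2(d-z)}{dz-\sigma^2},$$
which decreases from $\sigma$ to $0$ as $z$ increases from $\sigma$ to $d$. The first lemma supplies the extremal distributions for both bounds.

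**Lemma 1.** *For each $z\in[\sigma,d]$, there is $Z\in\mathcal Y$ taking the values $-d,\,-u,\,z$ with respective probabilities*
$$\frac{\sigma^2-uz}{(d-u)(d+z)},\qquad \frac{dz-\sigma^2}{(d-u)(z+u)},\qquad \frac{\sigma^2+du}{(z+d)(z+u)}=m(z).$$

**Proof.** For $Y\in\mathcal Y$, these weights are the expectations of the quadratic Lagrange basis polynomials for the nodes $-d,-u,z$. Hence they give the required moments of orders $0$, $1$ and $2$.

The definition of $u$ can be written as $d(\sigma^2-uz)=\sigma^2(z-u)$. This shows that the first weight is non-negative, as the other two clearly are. It also gives
$$E[(Y+d)(Y+u)(Y-z)]=\sigma^2(d+u-z)-duz=0.$$
Since this cubic vanishes at the nodes, the third moment is correct too. The last weight becomes $m(z)$ when its numerator and denominator are multiplied by $dz-\sigma^2$. $\square$

The next lemma is the main step.

**Lemma 2.** *For every $t\in[0,d]$,*
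$$\max_{Y\in\mathcal Y}E(Y-t)_+=\max_{\sigma\le z\le d}\,(z-t)\,m(z).\tag{2}$$

**Proof.** The variables of Lemma 1 satisfy $E(Z-t)_+\ge(z-t)m(z)$. It remains to show that no $E(Y-t)_+$ exceeds the right side of (2). That side is non-negative (take $z=d$), so we may assume that $\alpha=P(Y>t)>0$. Put $z=E(Y\mid Y>t)\in(t,d]$. Then $E(Y-t)_+=\alpha(z-t)$.

Suppose $z<\sigma$. Since $\alpha z\le E(Y_+)=\frac12E|Y|\le\frac\sigma2$,
$$\alpha(z-t)=\alpha z\Big(1-\frac tz\Big)\le\frac\sigma2\Big(1-\frac t\sigma\Big)=(\sigma-t)\,m(\sigma).$$

Suppose $z\ge\sigma$, and take the corresponding $u$ and $Z$. The cubic $h(y)=(y+d)(y+u)^2$ is non-negative on $[-d,d]$. It is convex on $[0,d]$ because its coefficients are non-negative. By Jensen's inequality,
$$\alpha\,h(z)\le\alpha\,E[h(Y)\mid Y>t]\le E[h(Y)]=E[h(Z)]=m(z)\,h(z).$$
As $h(z)>0$, we get $\alpha(z-t)\le(z-t)m(z)$. $\square$

We can now prove the theorem.¹

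**Theorem 1** (Kamburowski [9]). *Let $0<\sigma<d$ and $t=|\mu-q|\le d$. The sharp bounds on $E[\min(X,q)]$ over $\mathcal F$ are*
$$L(q)=\begin{cases}
\min(\mu,q)-\dfrac{(d-t)\sigma^2}{2d^2}&\text{if }\ \dfrac{3d}5\le t\le d,\\[3mm]
\min(\mu,q)-\dfrac{(z-t)(d^2-\sigma^2)\sigma^2}{(z+d)(dz^2-2\sigma^2z+d\sigma^2)}&\text{if }\ \dfrac{\sigma^2}{d+2\sigma}\le t\le\dfrac{3d}5,\\[3mm]
\dfrac{q+\mu-\sigma}2&\text{if }\ t\le\dfrac{\sigma^2}{d+2\sigma},
\end{cases}$$
$$U(q)=\min(\mu,q)-\frac{\sigma^2(\sigma^2-t^2)_+}{2d\sigma^2+(d^2+\sigma^2)t}.$$
*In the middle range,*
$$z=\frac{B_1+B_2+2(B_1-B_2)x}{6d}-d,\qquad
x=\begin{cases}\cos\big(\frac13\arccos(1+R)\big)&\text{if } t\ge e-d,\\[1mm] \cosh\big(\frac13\operatorname{arcosh}(1+R)\big)&\text{otherwise,}\end{cases}$$
$$B_1=3d(t+d),\quad B_2=2(d^2+\sigma^2),\quad R=\frac{54d^2D(t)}{(B_1-B_2)^3}-2,\quad e=\frac{B_2^3}{9d(d^4-d^2\sigma^2+4\sigma^4)}.$$

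**Proof.** *The lower bound.* By (1) and (2), we have to maximize $(z-t)m(z)$ on $[\sigma,d]$. On this interval $D>0$, and
$$\frac{D'(z)}{D(z)}=\frac1{z+d}+\frac2{z+u}>0,\qquad D''(z)=6dz+2d^2-4\sigma^2>0.$$
The derivative of $(z-t)m(z)$ therefore has the sign of $t-\tau(z)$, where
$$\tau(z)=z-\frac{D(z)}{D'(z)}.$$
Since $\tau'=DD''/(D')^2>0$, the function $\tau$ increases from $\tau(\sigma)=\sigma^2/(d+2\sigma)$ to $\tau(d)=3d/5$. So the maximum is at $z=d$ if $t\ge\tau(d)$, at $z=\sigma$ if $t\le\tau(\sigma)$, and at the unique root of $\tau(z)=t$ in between. These are the three stated cases, because $\min(\mu,q)-(\sigma-t)/2=(q+\mu-\sigma)/2$.

*The root in closed form.* Put $w=z-t=D(z)/D'(z)>0$ and $\Delta=B_1-B_2=3dt+d^2-2\sigma^2$. In the middle range $3dt>\sigma^2$, so $\Delta>0$. As $D(t+w)=D(t)+D'(t)w+\Delta w^2+dw^3$, the equation $wD'(z)=D(z)$ reads
$$2dw^3+\Delta w^2=D(t).$$
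Write $w=\Delta(2x-1)/(6d)$ with $x>1/2$. This is the stated relation between $z$ and $x$, and it turns the equation into $4x^3-3x=1+R$. The triple-angle formulas give the cosine expression for $x$ if $R\le0$, and the hyperbolic one if $R>0$. Finally, $R\le 0$ exactly when $t\ge e-d$, because
$$\tfrac12R\Delta^3=27d^2D(t)-\Delta^3=B_2^3-9d(t+d)(d^4-d^2\sigma^2+4\sigma^4).$$

*The upper bound.* We have to minimize $E(Y-t)_+$. If $t\ge\sigma$, the variable $\pm\sigma$ gives the value $0$. If $t<\sigma$, apply Lemma 1 with $u=t$, that is, with $z=\sigma^2(d+t)/(\sigma^2+dt)$. For $|y|\le d$,
$$(y-t)_+\ge(y-t)\Big(\frac{y+z}{d+z}\Big)^2,$$
since the squared factor lies in $[0,1]$. The right side is a cubic, and equality holds at the values $d,\,t,\,-z$ of $-Z\in\mathcal Y$. Hence $-Z$ is a minimizer, and the minimum is
$$(d-t)P(Z=-d)=\frac{\sigma^2-tz}{d+z}=\frac{\sigma^2(\sigma^2-t^2)}{2d\sigma^2+(d^2+\sigma^2)t}.\qquad\square$$

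¹ The copy of [9] available to us ends within the statement of Theorem 1, after the definition of $B_2$. The expressions for $R$, $e$ and $U$ were therefore derived here and may be written differently there. Sharp bounds are unique, so this cannot affect their values. That copy also has $d+2\mu$ in the lower limit of the middle range, where $d+2\sigma$ is correct.

## 4. Worst-case and best-case order quantities

Let $r=(p-c)/(p-s)$. The expected profit is $(p-s)\{E[\min(X,q)]-(1-r)q\}$. A worst-case order quantity maximizes this expression with $L(q)$ in place of the expectation, and a best-case one maximizes it with $U(q)$. Put $\rho=\min(r,1-r)$, and let $\varepsilon=1$ if $r\ge1/2$ and $\varepsilon=-1$ otherwise.

**Corollary 1.** *For the family $\mathcal F$ with $0<\sigma<d$, a worst-case order quantity is $\mu+\varepsilon\underline t$ and a best-case order quantity is $\mu+\varepsilon\bar t$, where*
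$$\underline t=\begin{cases}d&\text{if }\rho\le\sigma^2/(2d^2),\\ \tau(z)&\text{otherwise, with } z\in[\sigma,d] \text{ determined by } m(z)=\rho,\end{cases}$$
$$\bar t=\begin{cases}\sigma&\text{if }\rho\le2\sigma^2/(d+\sigma)^2,\\ 0&\text{if }\rho\ge(d^2+\sigma^2)/(4d^2),\\[1mm] \dfrac{\sigma^2}{d^2+\sigma^2}\bigg[\dfrac{d^2-\sigma^2}{\sqrt{\rho(d^2+\sigma^2)-\sigma^2}}-2d\bigg]&\text{otherwise.}\end{cases}$$

**Proof.** Let $S(t)$ be the maximum of $E(Y-t)_+$ over $\mathcal Y$ in the worst case, and its minimum in the best case. By (1), the order $\mu+\varepsilon t$ is at least as good as $\mu-\varepsilon t$, and it yields $(p-s)[r\mu-S(t)-\rho t]$. So we minimize $S(t)+\rho t$ on $[0,d]$.

Consider the worst case. If $\rho\le m(d)$, then (2) gives $S(t)+\rho t\ge(d-t)m(d)+\rho t\ge\rho d$, with equality at $t=d$. Otherwise $m(z)=\rho$ for a unique $z\in[\sigma,d]$, since $m$ decreases strictly from $1/2$. Then (2) gives $S(t)+\rho t\ge\rho z$, with equality at $t=\tau(z)$.

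In the best case $S$ vanishes on $[\sigma,d]$, so we may take $t\le\sigma$. On $[0,\sigma]$,
$$-S'(t)=\frac{\sigma^2}{d^2+\sigma^2}\bigg[1+\frac{\sigma^2(d^2-\sigma^2)^2}{\big(2d\sigma^2+(d^2+\sigma^2)t\big)^2}\bigg]$$
decreases from $(d^2+\sigma^2)/(4d^2)$ to $2\sigma^2/(d+\sigma)^2$. Comparing it with $\rho$ gives $\bar t$. $\square$

## 5. Final remarks

The saving comes from the choice of $z$ in Lemma 2. A dual argument has to locate the optimal contact points for the given $t$ and then verify a polynomial bound on the whole support. Here $z$ is read off from the distribution being bounded, and the cubic $h$ only has to be non-negative on $[-d,d]$ and convex on $[0,d]$, both of which are evident from its factors. The breakpoints and the cubic equation appear only afterwards, in evaluating a bound already known to be sharp.

The symmetric and the symmetric unimodal subfamilies, which are treated separately in [9], lie outside Theorem 1 and have not been considered here.
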